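\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cl}{\mathcal{C}}

\begin{document}

\title{Exactly Optimal Index Assignment for Multiple Description Lattice Vector Quantizers with Averaging Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study index assignment for multiple description lattice vector quantizers with $K$ descriptions, dimension $L$ and sublattice index $N$, under the usual model of high resolution and averaging side decoders. The linear-time greedy algorithm of Huang and Wu is optimal as $N\to\infty$, but its optimality at finite $N$ is guaranteed only for $K=2$ and special sublattices. We construct an exactly optimal assignment for every $K$, $N$ and pair of nested lattices, and show that no aperiodic assignment is better. For fixed $K$ and a fixed sublattice similar to the central lattice, the construction takes $O(N)$ time. If the sublattice and the loss probability are fixed and rational, an optimal assignment can be built in implicit form in sublinear time, namely $\tilde O(N^{\min(2,n-1)/n})$ with $n=L(K-1)$.

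For similar sublattices, we also show that the relative excess distortion of the greedy algorithm is $O(N^{-2/L})$ for $K=2$, $L\ge2$, and $O(N^{-4/n})$ for $K\ge3$, $n\ge5$. For each such $K$ and $L$, some lattice attains the exponent. Finally, we disprove the conjecture that local adjustment makes the greedy assignment optimal.
\end{abstract}

\section{Introduction}

A multiple description code sends a signal over several unreliable channels, so that any subset of them yields a useful reconstruction. In multiple description lattice vector quantization (MDLVQ), a source vector is quantized to a central lattice $\Lambda\subset\R^L$. An index assignment then labels the resulting point by $K$ points of a sublattice $\Lambda_s$ of index $N$, one for each channel. Once the lattices and decoders are chosen, the design problem is to find the best labeling.

Vaishampayan, Sloane and Servetto \cite{VSS} developed this scheme for $K=2$. Diggavi {\it et al.} \cite{DSV}, and for general $K$ {\O}stergaard {\it et al.} \cite{OJH}, computed labelings that are periodic under a product lattice, by solving linear assignment problems on about $N^2$ points.

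The closest work to ours is that of Huang and Wu \cite{HW}. They introduced the $K$-fraction sublattice and based an $O(N)$ greedy algorithm on it. Their main theorem says that the algorithm is optimal as $N\to\infty$, without a rate of convergence. They proved exact optimality for $K=2$ when the sublattice is centric and $S$-similar. They also conjectured that adding a local adjustment step gives the optimum in all cases.

Later, Liu and Zhu \cite{LZ} combined the $K$-fraction sublattice with a transportation model. Zhang {\it et al.} \cite{ZOKK} expressed the leading term of the side distortion through a sphere of dimension $L(K-1)$. Zhang, Klejsa and Kleijn \cite{ZKK} found exactly optimal assignments for a different, scalar system, with staggered side codebooks and $N$ a multiple of $K$. Gao and Dumitrescu \cite{GD} studied other decoders. The exact results of \cite{HW} and \cite{ZKK} both depend on minimizing the two terms of the side distortion simultaneously, which in general cannot be done.

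In this paper we work in the model of \cite{HW} (high resolution, averaging side decoders) and strengthen their theorem in accuracy and in speed. Put $n=L(K-1)$, and regard $K$, $\Lambda_s$ and the loss probability as fixed.
\begin{itemize}
\item An exactly optimal assignment is found for every $K$ and $N$, in $O(N)$ time for similar sublattices and $O(N\log N)$ time for all others. It is optimal among all assignments, periodic or not (Theorem~\ref{th:exact}).
\item For a rational sublattice and loss probability, an exactly optimal encoder and decoder can be built in time sublinear in $N$ (Theorem~\ref{th:sub}). For three descriptions on $E_8$, for instance, the time is $\tilde O(N^{1/8})$.
\item For similar sublattices we find the second term of the optimal distortion when $n\ge2$ (Theorem~\ref{th:expansion}). We also bound the convergence rate of the greedy algorithm, with the best possible exponent when $n\ge5$ or $K=2\le L$ (Theorem~\ref{th:rate}).
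\item The conjecture of \cite{HW} is false. For $L=1$ and prime $K\ge19$, local adjustment does not even improve the exponent (Theorem~\ref{th:local}).
\end{itemize}

Our algorithms draw on known techniques. Weighted Voronoi partitions solve least-squares assignment problems with prescribed cell sizes \cite{AHA}, and transportation problems with few sinks have fast algorithms \cite{TN}. We use successive shortest paths \cite{AMO}, scaled steepest ascent from discrete convex analysis \cite{Murota}, Barvinok's counting algorithm \cite{Barvinok} and enumerative coding \cite{Cover}.

Section~\ref{sec:prelim} states the problem. Sections~\ref{sec:alg} and~\ref{sec:sub} give the linear and sublinear algorithms. Section~\ref{sec:asym} contains the asymptotic analysis, Section~\ref{sec:local} treats local adjustment, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

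Let $K\ge2$, and let $\Lambda_s\subset\Lambda$ be lattices of rank $L$ with index $N$. We fix $\Lambda_s$, scaled to have cells of volume one, and let $\Lambda$ become finer as $N$ grows. Implied constants may depend on $K$, $\Lambda_s$ and the loss probability $p\in(0,1)$, and $\tilde O$ hides powers of $\log N$. We write $\|x\|^2=L^{-1}\sum_i x_i^2$. A lattice or quadratic form is \emph{rational} if its Gram matrix is a real multiple of an integer matrix. Examples are $\Z^L$, $A_L$, $D_L$, $E_8$, their duals and the Leech lattice.

\subsection{Distortion of MDLVQ}

An index assignment is an injection $\alpha:\Lambda\to\Lambda_s^K$. The \emph{centroid} and \emph{spread} of a tuple $t=(\lambda_1,\dots,\lambda_K)$ are
\[
\mu(t)=\frac1K\sum_k\lambda_k,\qquad s(t)=\frac1K\sum_k\|\lambda_k-\mu(t)\|^2 .
\]
A decoder that receives all descriptions inverts $\alpha$. One that receives only some of them outputs their average. At high resolution the expected distortion is $(1-p^K)d_{\rm central}+\zeta_2d_s+p^KE\|X\|^2$ \cite{HW}, in which only the side distortion
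\begin{equation}\label{eq:ds}
d_s(\alpha)=\liminf_{R\to\infty}\frac1{|\Lambda\cap\mathcal B_R|}\sum_{\lambda\in\Lambda\cap\mathcal B_R}\Big(s(\alpha(\lambda))+\zeta\|\lambda-\mu(\alpha(\lambda))\|^2\Big)
\end{equation}
depends on $\alpha$. Here $\mathcal B_R$ is the ball of radius $R$ about the origin, $\zeta=\zeta_1/\zeta_2$, and
\[
\zeta_1=\sum_{k=1}^{K-1}\binom Kk(1-p)^kp^{K-k},\qquad
\zeta_2=\sum_{k=1}^{K-1}\binom Kk(1-p)^kp^{K-k}\frac{K-k}{(K-1)k}.
\]
In particular $1\le\zeta\le(K-1)^2$. We take (\ref{eq:ds}) as the objective and put $d^*=\inf_\alpha d_s(\alpha)$. As in \cite{HW}, it averages over the receivers, whose individual distortions can be equalized by time sharing \cite{OJH}.

\subsection{Sites, Classes and Shapes}

Every centroid lies in the $K$-fraction sublattice $\Lambda_{s/K}=K^{-1}\Lambda_s$, whose points are called \emph{sites}. The $q=K^L$ elements of $\Cl=\Lambda_{s/K}/\Lambda_s$ are called \emph{classes}. A \emph{shape} is a tuple taken up to adding one vector of $\Lambda_s$ to all its entries. A shape $t$ has a spread $s(t)$ and a class $c(t)$, namely that of its centroid. Each site of class $c(t)$ is the centroid of exactly one tuple of shape $t$.

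Call $\alpha$ \emph{periodic} if it commutes with translation by $\Lambda_s$. A periodic map is injective exactly when it gives distinct shapes to the $N$ elements of $\Lambda/\Lambda_s$.

Order the shapes of each class by spread. Let $f_c(i)$ be the spread of the $i$th shape of class $c$, with $f_c(0)=-\infty$. Let $A_c(y)$ count the shapes of class $c$ with spread at most $y$. Let $B_n$ be the volume of the unit ball in $\R^n$, and put
\[
\gamma=\begin{cases}2/n,&n\ge5,\\ 2/(n+1),&n\le4,\end{cases}
\qquad \varepsilon=N^{-1/L}+N^{-\gamma},\qquad v=\frac{B_nK^{L/2}(KL)^{n/2}}{q}.
\]

\begin{property}\label{pr:shapes}
The shapes form a lattice of rank $n$ on which $s$ is a positive definite quadratic form. Moreover, $A_c(y)=vy^{n/2}(1+O(y^{-n\gamma/2}))$ as $y\to\infty$.
\end{property}
\begin{IEEEproof}
Project $\Lambda_s^K$ orthogonally along the diagonal (compare \cite{ZOKK,ZKK}). The diagonal sublattice has covolume $K^{L/2}$, so the image has covolume $K^{-L/2}$. On it, $s$ is the squared Euclidean length divided by $KL$, and the classes are the cosets of a sublattice of index $q$. The number of points of a fixed translated lattice in an $n$-ball of radius $r$ equals the volume divided by the covolume, with relative error $O(r^{-2n/(n+1)})$ \cite{Landau}. For $n\ge5$ the relative error is $O(r^{-2})$ \cite{Gotze}; see also \cite[Theorem~1.3]{GZ}.
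\end{IEEEproof}

\begin{property}\label{pr:points}
If $\Lambda$ is geometrically similar to $\Lambda_s$, a convex set of volume $V$ in a fixed bounded region contains $NV+O(N^{1-1/L})$ points of $\Lambda$, uniformly in the set.
\end{property}
\begin{IEEEproof}
The Voronoi cells of $\Lambda$ have volume $1/N$ and diameter $O(N^{-1/L})$. Only the $O(N^{1-1/L})$ cells that meet the boundary of the set contribute to the error.
\end{IEEEproof}

\subsection{The Greedy Assignment}

The algorithm of \cite{HW} attaches each central point to a nearest site, breaking ties periodically. If $N_c$ points are attached to a site of class $c$, they receive the first $N_c$ shapes of that class. We denote the resulting side distortion by $d_g$.

Let $U_0$ be a set of $N$ shapes of smallest spread, made up of the first $M_c$ shapes of each class $c$. Let $T$ be the largest spread in $U_0$. Since $A_c(f_c(i)^-)<i\le A_c(f_c(i))$ and $A_c(T^-)\le M_c\le A_c(T)$, Property~\ref{pr:shapes} gives
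\begin{equation}\label{eq:est}
f_c(i)=\Big(\frac iv\Big)^{2/n}(1+O(i^{-\gamma})),\quad
T=\Big(\frac N{qv}\Big)^{2/n}(1+O(N^{-\gamma})),\quad
M_c=\frac Nq(1+O(N^{-\gamma})).
\end{equation}
For similar lattices, Property~\ref{pr:points} then gives
\begin{equation}\label{eq:imb}
N_c=N/q+O(N^{1-1/L}),\qquad |N_c-M_c|=O(\varepsilon N).
\end{equation}

\section{Index Assignment Algorithm}
\label{sec:alg}

The distance term of (\ref{eq:ds}) is smallest when class $c$ serves $N_c$ points per period, and the spread term is smallest when it serves $M_c$. We reconcile the two by giving each class a weight.

\subsection{Weighted $K$-fraction Sublattice}

For $w\in\R^{\Cl}$, let $w_\tau$ be the weight of the class of the site $\tau$. Define
\[
a_c(\lambda)=\zeta\min_{\tau\in c}\|\lambda-\tau\|^2,\qquad
\varphi_w(\lambda)=\min_c\big(a_c(\lambda)+w_c\big),
\]
\begin{equation}\label{eq:Phi}
\Phi(w)=\sum_{\lambda\in\Lambda/\Lambda_s}\varphi_w(\lambda)-\sum_{\text{shapes }t}\big(w_{c(t)}-s(t)\big)_+ .
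\end{equation}
The second sum has finitely many nonzero terms, and $\Phi$ is concave.

\begin{lemma}\label{le:dual}
For every $w$ and every index assignment $\alpha$, we have $d_s(\alpha)\ge\Phi(w)/N$. A periodic $\alpha$ attains equality if and only if
\begin{enumerate}
\item[(i)] the centroid of each $\alpha(\lambda)$ minimizes $\zeta\|\lambda-\tau\|^2+w_\tau$ over all sites $\tau$, and
\item[(ii)] every shape with $s(t)<w_{c(t)}$ is used, and no shape with $s(t)>w_{c(t)}$ is used.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $\alpha(\lambda)=t$ has centroid $\tau$, then
\begin{equation}\label{eq:point}
s(t)+\zeta\|\lambda-\tau\|^2=\big(\zeta\|\lambda-\tau\|^2+w_\tau\big)-(w_\tau-s(t))\ge\varphi_w(\lambda)-(w_\tau-s(t))_+ .
\end{equation}
Since $\varphi_w$ is bounded, there is an $R_0$ such that the left side is at least $\varphi_w(\lambda)$ whenever $\lambda-\tau\notin\mathcal B_{R_0}$. No tuple is used twice, so the sum in (\ref{eq:ds}) is at least
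\[
\sum_{\lambda\in\Lambda\cap\mathcal B_R}\varphi_w(\lambda)-\sum_{t\in\Lambda_s^K:\ \mu(t)\in\mathcal B_{R+R_0}}(w_{\mu(t)}-s(t))_+ .
\]
Both summands are periodic, so this equals $(\Phi(w)+o(1))\operatorname{vol}\mathcal B_R$. As $|\Lambda\cap\mathcal B_R|\sim N\operatorname{vol}\mathcal B_R$, the bound follows. For periodic $\alpha$, sum the identity in (\ref{eq:point}) over $\Lambda/\Lambda_s$ and compare term by term with (\ref{eq:Phi}). Equality holds exactly under (i) and (ii).
\end{IEEEproof}

\subsection{Chain Adjustment Algorithm}

The algorithm maintains a map $\pi:\Lambda/\Lambda_s\to\Cl$, nonnegative integers $m_c$ with sum $N$, and weights $w$, such that
\begin{equation}\label{eq:inv}
\pi(\lambda)\in\arg\min_c\big(a_c(\lambda)+w_c\big),\qquad f_c(m_c)\le w_c\le f_c(m_c+1).
\end{equation}
Initially $\pi$ is the greedy attachment, $m_c=M_c$, and $w_c=T$ for all $c$. The \emph{surplus} of class $c$ is $|\pi^{-1}(c)|-m_c$.

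Form a directed graph on $\Cl\cup\{*\}$ with the following arcs. Their lengths are nonnegative exactly when (\ref{eq:inv}) holds.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Arc & Length & Action\\ \hline
$b\to c$, if $\pi^{-1}(b)\ne\emptyset$ & $\min_{\pi(\lambda)=b}\,(a_c(\lambda)-a_b(\lambda))+w_c-w_b$ & move a minimizing $\lambda$ to $c$\\
$b\to *$ & $f_b(m_b+1)-w_b$ & increase $m_b$ by one\\
$*\to c$, if $m_c>0$ & $w_c-f_c(m_c)$ & decrease $m_c$ by one\\ \hline
\end{tabular}
\end{center}
While some class $b$ has positive surplus, perform the following round.
\begin{enumerate}
\item Compute the distance $Y_u$ from $b$ to every node $u$, and a simple shortest path from $b$ to a class of negative surplus.
\item Replace each $w_c$ by $w_c-Y_c+Y_*$.
\item Carry out the actions of all arcs of the path simultaneously.
\end{enumerate}
When all surpluses vanish, attach each $\lambda$ periodically to a nearest site of class $\pi(\lambda)$, and give the points of $\pi^{-1}(c)$ the first $m_c$ shapes of class $c$.

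\begin{theorem}\label{th:exact}
For every $K\ge2$, $p$ and $\Lambda_s\subset\Lambda$, the algorithm returns a periodic assignment that minimizes (\ref{eq:ds}) over all index assignments, and
\[
d^*=N^{-1}\max_w\Phi(w).
\]
For fixed $K$ and $\Lambda_s$, it uses $O(N\log N)$ arithmetic operations, and $O(N)$ if $\Lambda$ is geometrically similar to $\Lambda_s$.
\end{theorem}
\begin{IEEEproof}
A class of positive surplus has an arc to every other node, so the distances are finite. The surpluses sum to zero, so the path exists. Step 2 adds $Y_u-Y_{u'}$ to the length of each arc $u\to u'$. All lengths therefore stay nonnegative, and those on the path become zero. The action of an arc of length zero preserves (\ref{eq:inv}). The points moved are distinct because the path is simple.

Each action lowers the surplus of the class at its tail by one and raises that of the class at its head by one. Thus a round preserves $\sum_c m_c$ and lowers the sum of the absolute surpluses by two. The algorithm stops after $\Delta=\frac12\sum_c|N_c-M_c|\le N$ rounds. By (\ref{eq:inv}), its output satisfies (i) and (ii), so Lemma~\ref{le:dual} proves optimality and the formula for $d^*$.

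We list $\Lambda/\Lambda_s$ from the Hermite normal form of the inclusion, and compute each $a_c(\lambda)$ in constant time. A coordinate box with $O(N)$ shapes contains the first $N+1$ shapes of every class, and linear-time selection finds $U_0$. For each class, keep the first $m_c$ shapes in a max-heap and the other listed shapes in a min-heap. For each pair $b\ne c$, keep $\pi^{-1}(b)$ in a heap with key $a_c-a_b$. These keys do not depend on $w$. The heaps are built in time $O(N)$, and a round costs $O(q^2\log N)$. The total is $O(N+\Delta\log N)$. For similar lattices, (\ref{eq:imb}) gives $\Delta\log N=O(\varepsilon N\log N)=o(N)$.
\end{IEEEproof}

Remark III.1: By Theorem~\ref{th:exact}, the longer periods allowed by a product lattice cannot lower (\ref{eq:ds}). The $q$ weights certify optimality through Lemma~\ref{le:dual}.

\section{Optimal Design in Sublinear Time}
\label{sec:sub}

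Linear time is unavoidable if all $N$ labels must be written down. An encoder, however, only has to evaluate $\alpha$. We now maximize $\Phi$ and recover an optimal assignment without listing either the central points or the shapes. The first lemma is a form of a standard fact on L-concave functions \cite{Murota}.

\begin{lemma}\label{le:step}
Suppose $\Phi(w^*)>\Phi(w)$. Then there are $S\subset\Cl$, $\theta>0$ and a sign such that $w'=w\pm\theta\mathbf 1_S$ lies coordinatewise between $w$ and $w^*$, and
\[
\Phi(w')-\Phi(w)\ge(\Phi(w^*)-\Phi(w))/q .
\]
Moreover, $\theta$ is a difference of two of the numbers $0$ and $w_c^*-w_c$, $c\in\Cl$.
\end{lemma}
\begin{IEEEproof}
Add a coordinate $w_*$, equal to zero at both points, and extend $\Phi$ so that adding a constant to all coordinates does not change it. The term of a shape becomes $\min(w_{c(t)},s(t)+w_*)-w_{c(t)}$. On a bounded set, $\Phi$ is thus a linear function plus finitely many functions of the form $g(w)=\min_{i\in I}(b_i+w_i)$, with $I\subset\Cl\cup\{*\}$.

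Let $y_0<\dots<y_r$, $r\le q$, be the distinct coordinates of $w^*-w$. Put $\theta_j=y_j-y_{j-1}$, and let $S_j$ be the set of coordinates where $w^*-w\ge y_j$. Then $w^*-w=y_0\mathbf 1+\sum_j\theta_j\mathbf 1_{S_j}$.

For a given $g$, put $h_j=\min_{i\in I\setminus S_j}(b_i+w_i)-g(w)\in[0,\infty]$. The step $\theta_j\mathbf 1_{S_j}$ increases $g$ by $\min(\theta_j,h_j)$. The sum of all the steps increases $g$ by at most $\sum_j\theta_j$. Since the $S_j$ decrease, this increase is also at most $\theta_1+\dots+\theta_{j-1}+h_j$ for each $j$. Taking the first $j$ with $h_j<\theta_j$, if there is one, bounds it by $\sum_j\min(\theta_j,h_j)$. Hence
\[
\Phi(w^*)-\Phi(w)\le\sum_{j=1}^r\big(\Phi(w+\theta_j\mathbf 1_{S_j})-\Phi(w)\big).
\]
Choose the largest term. If $*\notin S_j$, then $y_{j-1}\ge0$ and we take $w'=w+\theta_j\mathbf 1_{S_j}$. Otherwise $y_j\le0$ and we take $w'=w-\theta_j\mathbf 1_{\Cl\setminus S_j}$. In both cases $w'$ lies between $w$ and $w^*$.
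\end{IEEEproof}

Let $\Pi$ be a half-open fundamental parallelepiped of $\Lambda_s$. By periodicity, it suffices to evaluate $\alpha$ on $\Lambda\cap\Pi$ and $\alpha^{-1}$ on one tuple of each used shape.

\begin{theorem}\label{th:sub}
Fix $K$, a rational lattice $\Lambda_s$ and a rational $p$. Given the Hermite normal form of any inclusion $\Lambda_s\subset\Lambda$ of index $N$, one can compute in
\[
\tilde O\big(N^{\min(2,n-1)/n}\big)
\]
bit operations the value $d^*$ and a data structure for an exactly optimal periodic assignment $\alpha$. Each evaluation of $\alpha$ or $\alpha^{-1}$ then takes $\tilde O(N^{\min(1,n-1)/n})$ bit operations.
\end{theorem}
\begin{IEEEproof}
Measure distortion in a unit that makes the Gram matrix of $\Lambda_s$ integral. Since $N\Lambda\subset\Lambda_s$, all $a_c(\lambda)$ and $s(t)$ are multiples of $1/H$ for an integer $H=O(N^2)$. So are the final weights $w^*$ of the chain adjustment algorithm, which maximize $\Phi$. They satisfy $w_c^*\le f_c(N+1)$. If $\pi(\lambda)=b$ at termination, then (\ref{eq:inv}) gives $w_b^*\ge0$ and $w_c^*\ge-a_c(\lambda)$. Hence $w^*\in[-W,W]^q$ for a known $W=O(N^{2/n})$.

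\emph{Central points.} Only the $O(1)$ sites within the covering radius of $\Lambda_s$ from $\Pi$ can minimize $\zeta\|\lambda-\tau\|^2+w_\tau$ for $\lambda\in\Pi$. For each nonempty set $J$ of these sites, let $\Pi_J$ be the set of $\lambda\in\Lambda\cap\Pi$ whose minimizers are exactly $J$. Differences of the costs are affine in $\lambda$. In the coordinates of $\Lambda$, the set $\Pi_J$ therefore consists of the integer points of a polytope described by $O(\log N)$ bits. Strict inequalities are removed by clearing denominators.

In fixed dimension, the integer points of a rational polytope can be counted in polynomial time \cite{Barvinok}. A quadratic polynomial can also be summed over them: once the coordinates are shifted to be positive, the sum of each monomial is a count in dimension at most $L+2$. So the numbers $|\Pi_J|$ and the first sum in (\ref{eq:Phi}) take time $\tilde O(1)$. With additional linear constraints and bisection, so do the conversions between a point of $\Pi_J$ and its lexicographic rank.

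\emph{Shapes.} By Gram--Schmidt orthogonalization, the rational lattice of shapes has a sublattice of finite index with an orthogonal basis. After multiplication by $K$, this sublattice lies in class $0$. Each class is then a union of $O(1)$ of its cosets. On each coset, $s=\sum_{i=1}^n b_i(z_i+r_i)^2$ with $z\in\Z^n$ and fixed rationals $b_i>0$ and $r_i$.

Let $n\ge3$. For each coset and each $j$, tabulate the number of $(z_j,\dots,z_n)$ for which $\sum_{i\ge j}b_i(z_i+r_i)^2$ takes each of its $O(W)$ possible values up to $W$. This requires $O(1)$ products of polynomials of degree $O(W)$ with coefficients of $O(\log N)$ bits. Fast multiplication does it in time $\tilde O(W)$. Prefix sums then give $A_c(y)$, $A_c(y^-)$ and the second sum in (\ref{eq:Phi}). Order each class by spread, then by coset, then lexicographically. To convert between a shape and its rank, treat the coordinates in turn, scanning the $O(\sqrt W)$ values of each and reading the number of completions from the tables.

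For $n\le2$ no tables are needed. The sums over the last coordinate have closed forms in terms of integer square roots, so every query above costs $\tilde O(W^{(n-1)/2})$.

\emph{Weights.} Start from $w=0$. Repeatedly move to the best of the $O(\log N)$ points $w\pm2^iH^{-1}\mathbf 1_S$, $i\ge0$, in $[-W,W]^q$, as long as this increases $\Phi$. By concavity, rounding the step of Lemma~\ref{le:step} down to this form keeps at least half of its gain. Each move therefore multiplies $\Phi(w^*)-\Phi(w)$ by at most $1-1/(2q)$. This gap is a multiple of $1/H$ and is initially $N^{O(1)}$. After $O(\log N)$ moves, $w$ maximizes $\Phi$, and $d^*=\Phi(w)/N$.

\emph{Assignment.} Find nonnegative integers $y_{J,\tau}$, $\tau\in J$, such that
\[
\sum_{\tau\in J}y_{J,\tau}=|\Pi_J|\quad\text{for all }J,\qquad
A_c(w_c^-)\le\sum_J\sum_{\tau\in J\cap c}y_{J,\tau}\le A_c(w_c)\quad\text{for all }c .
\]
A solution exists, because the assignment of Theorem~\ref{th:exact} attains equality in Lemma~\ref{le:dual} for every maximizer $w$. Finding one is an integer flow problem with $O(1)$ nodes.

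Cut each $\Pi_J$ into lexicographic blocks of sizes $y_{J,\tau}$, and attach each block to its site $\tau$. Number the points attached to class $c$ block by block, and give the $i$th point the $i$th shape of that class. Conditions (i) and (ii) hold, so the assignment is optimal. Evaluating it or its inverse takes one rank conversion for a point and one for a shape.
\end{IEEEproof}

Remark IV.1: The exponent of $N$ in the design time never exceeds $2/3$, and it tends to zero as $L$ or $K$ grows. The hidden constant, however, is exponential in $q$, so Theorem~\ref{th:exact} is the more practical method for moderate $N$.

\section{Asymptotic Performance of the Optimal and Greedy Designs}
\label{sec:asym}

Throughout this section $\Lambda$ is geometrically similar to $\Lambda_s$. Minimizing the two terms of (\ref{eq:ds}) separately gives the lower bound
\[
d_0=\frac1N\sum_{t\in U_0}s(t)+\frac1N\sum_{\lambda\in\Lambda/\Lambda_s}\min_c a_c(\lambda).
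\]
By (\ref{eq:est}), $d_0\sim\frac n{n+2}T=\Theta(N^{2/n})$. If a periodic $\alpha$ uses the set $U$ of shapes, then $|U|=|U_0|$ implies
\begin{equation}\label{eq:excess}
N(d_s(\alpha)-d_0)\ \ge\sum_{t\in U\triangle U_0}|s(t)-T| ,
\end{equation}
with equality for the greedy assignment.

\subsection{Distortion of the Optimal Design}

\begin{lemma}\label{le:close}
$0\le d^*-d_0=O(\varepsilon^2)$.
\end{lemma}
\begin{IEEEproof}
The lower bound follows from Theorem~\ref{th:exact} and (\ref{eq:excess}). For the upper bound, join two classes if they contain sites whose Voronoi cells in $\Lambda_{s/K}$ share a facet. This graph is connected; fix a spanning tree. By (\ref{eq:imb}), the counts $N_c$ can be turned into $M_c$ by sending $O(\varepsilon N)$ points along each tree edge.

For each edge and each direction, fix a small cube in the relative interior of a corresponding facet. Erect on it an open box of depth $C\varepsilon$ inside the sending cell. For large $N$ these boxes are disjoint modulo $\Lambda_s$. By Property~\ref{pr:points}, each contains enough central points if the constant $C$ is large. Attach the required number of them to the site across the facet. This raises the squared distance of each moved point by $O(\varepsilon)$, and hence the average by $O(\varepsilon^2)$. The points can now be labeled by exactly the shapes of $U_0$.
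\end{IEEEproof}

Let $G_\Lambda$ be the normalized second moment of $\Lambda$, and let $G_n=((n+2)B_n^{2/n})^{-1}$ be that of an $n$-ball. The first term in the next theorem is known \cite{HW,ZOKK}. The second appears in \cite{HW} as the value of the greedy distance term. The new point is that the remainder tends to zero, which, as we shall see, can fail for the greedy assignment.

\begin{theorem}\label{th:expansion}
For similar lattices and $n\ge2$,
\[
d^*=(K-1)K^{-\frac K{K-1}}G_nN^{2/n}+\zeta K^{-2}G_\Lambda+o(1).
\]
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{le:close}, we may replace $d^*$ by $d_0$. The second term of $d_0$ is a Riemann sum with limit $\zeta K^{-2}G_\Lambda$. For the first term we claim that
\begin{equation}\label{eq:riesz}
\sum_t(y-s(t))_+=\frac{2qv}{n+2}\,y^{n/2+1}+o(y^{n/2}).
\end{equation}
Embed the shapes in $\R^n$ so that $s$ is the squared Euclidean length, and put $y=r^2$ and $g(x)=(r^2-|x|^2)_+$. Let $\psi$ be a smooth even probability density supported in $|x|\le\delta$. The Fourier transform of $g$ is a constant times $(r/|\xi|)^{n/2+1}J_{n/2+1}(2\pi r|\xi|)$, which is $O(r^{(n+1)/2})$ for $\xi$ bounded away from zero. By Poisson summation, the sum of $g*\psi$ over the shapes is the main term of (\ref{eq:riesz}) plus $O_\delta(r^{(n+1)/2})=o(r^n)$.

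Next, $|g*\psi-g|$ is at most $\delta^2$ for $|x|<r-\delta$, and zero for $|x|>r+\delta$. In between it is $O(r\delta)$, and by Property~\ref{pr:shapes} that annulus holds $O(\delta r^{n-1})+o(r^{n-1})$ shapes. Smoothing thus changes the sum by $O(\delta^2r^n)+o(r^n)$. Letting $\delta\to0$ proves (\ref{eq:riesz}).

Finally, $\sum_{t\in U_0}s(t)=\max_y\big(Ny-\sum_t(y-s(t))_+\big)$, and the maximum is attained at $y=T$. If the sum is replaced by the main term of (\ref{eq:riesz}), the maximizer is $(N/qv)^{2/n}$. Both maximizers are $\Theta(N^{2/n})$, so
\[
\sum_{t\in U_0}s(t)=\frac n{n+2}N\Big(\frac N{qv}\Big)^{2/n}+o(N).
\]
Substituting the value of $v$ completes the proof.
\end{IEEEproof}

\subsection{Convergence Rate of the Greedy Algorithm}

\begin{theorem}\label{th:rate}
For similar lattices, let $\rho=d_g/d^*-1$.
\begin{enumerate}
\item[(a)] $\rho=O(\varepsilon^2)$. In particular, $\rho=O(N^{-2/L})$ if $K=2$, and $\rho=O(N^{-4/n})$ if $K\ge3$ and $n\ge5$.
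\item[(b)] Let $\Lambda_s$ have an orthogonal basis, and let $\Lambda=\beta^{-1}\Lambda_s$ for an integer $\beta\equiv1\pmod{2K}$. Suppose that either $K=2$ and $L\ge2$, or $K=3$, $L\ge3$ and $\Lambda_s$ is not rational. Then $\rho\sim(1+2/n)N^{-2/L}$.
\item[(c)] Let $K\ge4$, let $\Lambda_s$ be rational, and let $\Lambda=\beta^{-1}\Lambda_s$. There is a constant $C$ such that, for every $\eta>0$, we have $\rho>\eta N^{-4/n}$ for all but $(C\eta+o(1))X$ of the integers $\beta\in[X,2X]$, as $X\to\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) For the greedy assignment, $U\triangle U_0$ consists of the shapes of each class $c$ whose rank lies between $N_c$ and $M_c$. By (\ref{eq:est}) and (\ref{eq:imb}), there are $O(\varepsilon N)$ of them, and each has $|s(t)-T|=O(\varepsilon T)$. Hence
\begin{equation}\label{eq:greedy}
d_g-d_0=O(\varepsilon^2N^{2/n}),
\end{equation}
and (a) follows from $d^*\ge d_0$.

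(b) Here $N=\beta^L$. We first show that the relative errors in (\ref{eq:est}) are $o(1/\beta)$ for $i=\Theta(N)$. For $K=2$ this holds because $\gamma>1/L$. For $K=3$ we use the theorem of \cite{Gotze} that an irrational centered ellipsoid in dimension $n\ge5$, dilated by $r$, has relative lattice point error $o(r^{-2})$. It applies to class $0$ and to the union of the classes $0,c,-c$, since these are lattices on which $s$ is not rational. As $A_c=A_{-c}$, it applies to each class. Since $r^2=\Theta(\beta)$, the claim follows.

In one coordinate, the central points $j/\beta$ are attached to the sites $i/K$ without ties. A site with $K\mid i$ gets $(\beta+K-1)/K$ points, and every other site gets $(\beta-1)/K$. Thus
\[
N_c=\frac Nq\Big(1+\frac{x_c}\beta+O(\beta^{-2})\Big),
\]
where $x_c$ is the sum of $K-1$ for each zero coordinate of $c$ and $-1$ for each other coordinate. For uniformly distributed $c$, these $L$ summands are independent with mean $0$ and variance $K-1$. Hence $\sum_cx_c^2=qn$.

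For $i$ between $M_c$ and $N_c$ we have $f_c(i)-T=T\big(\frac2n(iq/N-1)+o(1/\beta)\big)$. Summing in (\ref{eq:excess}) gives
\[
d_g-d_0=\frac T{qn\beta^2}\sum_cx_c^2+o(T\beta^{-2})\sim T\beta^{-2}.
\]
By Lemma~\ref{le:close}, $d^*-d_0=O(\beta^{-2})$, which is negligible in comparison. Now divide by $d^*\sim\frac n{n+2}T$.

(c) Choose the unit of distortion so that the squared norms in $\Lambda_s$ are integers with greatest common divisor one. Twice any inner product is then an integer. With $\sigma=\sum_k\lambda_k$,
\[
K^2s(t)=K\sum_k\|\lambda_k\|^2-\|\sigma\|^2\equiv-\|\sigma\|^2\pmod K .
\]
This residue depends only on the class. It is zero for class $0$ and nonzero for some other class. So for each possible value of $T$ we can fix a class $c=c(T)$ that has no shape of spread $T$. For this class $M_c=A_c(T)$, and (\ref{eq:excess}) gives
\[
N(d_g-d_0)\ge K^{-2}|N_c-A_c(T)|.
\]
Put $\kappa=2/(K-1)<1$, so that $N^{2/n}=\beta^\kappa$. By Lemma~\ref{le:close}, $d^*-d_0=o(N^{-2/n})$. By (\ref{eq:imb}), $N_c=\beta^L/q+o(\beta^{L-\kappa})$. Hence, for $\beta\in[X,2X]$, the inequality $\rho\le\eta N^{-4/n}$ implies
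\[
|\beta^L/q-A_{c(T)}(T)|\le(O(\eta)+o(1))X^{L-\kappa}.
\]
For a given value of $T$, at most $1+(O(\eta)+o(1))X^{1-\kappa}$ integers $\beta\in[X,2X]$ satisfy this. There are only $O(X^\kappa)$ possible values of $T$, because $K^2T$ is an integer. Multiplying the two bounds proves (c).
\end{IEEEproof}

Remark V.1: For $K=3$ we have $2/L=4/n$. Parts (b) and (c) therefore show that the exponents in (a) are best possible whenever $n\ge5$ or $K=2\le L$. In the setting of (c), the greedy assignment is exactly optimal only for a set of $\beta$ of density zero. In the setting of (b) with $K=2$, the difference $d_g-d^*$ tends to $(1+2/L)G_L/4$, so the greedy assignment misses the second term of Theorem~\ref{th:expansion}.

\section{Suboptimality of Local Adjustment}
\label{sec:local}

In this section $L=1$, $\Lambda_s=\Z$ and $\Lambda=N^{-1}\Z$. The local adjustment of \cite{HW} starts from the greedy assignment. A \emph{move} transfers, in every period, the rightmost point attached to a site $\tau$ to the site $\tau+1/K$, or the leftmost point to $\tau-1/K$. The first class releases its last used shape, and the second takes its first unused shape. Moves are made only if they decrease $d_s$. Our results hold for any order of the moves.

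Call $Ks(t)=\sum_k\lambda_k^2-\sigma^2/K$ the \emph{level} of a shape, where $\sigma=\sum_k\lambda_k$. We index the classes by $c=0,\dots,K-1$ and represent a shape of class $c$ by its tuple with $\sigma=c$. Its level is then
\[
r_c+2P,\qquad r_c=\frac{c(K-c)}K,\qquad P=\sum_k\frac{\lambda_k(\lambda_k-1)}2 .
\]
Thus the levels of each class are spaced by multiples of two. A class whose next level is high can block a transfer that would have to pass through it. To exploit this for large $N$, we need a finer count of shapes. Put $\hat A_c(u)=A_c(u/K)$ and $\hat v=vK^{-n/2}$.

\begin{lemma}\label{le:shell}
Let $K\ge19$ be prime. For all sufficiently large $u\in r_c+2\Z$,
\[
\hat v\Big(u+1-\frac1{2K}\Big)^{n/2}\le\hat A_c(u)\le\hat v\Big(u+1+\frac1{2K}\Big)^{n/2}.
\]
\end{lemma}
\begin{IEEEproof}
Write $e(x)=e^{2\pi ix}$. We use the following classical formula \cite[Theorem~20.9]{IK}. A positive definite integer-valued quadratic form $Q$ on $\Z^n$, $n\ge5$, represents $h>0$ in
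\[
\omega(h)\sum_{\theta\in\mathbb Q/\Z}\langle e(\theta Q)\rangle\,e(-\theta h)+O(h^{n/4})
\]
ways. Here $\omega(h)=\frac d{dh}\operatorname{vol}\{Q\le h\}$, and $\langle\cdot\rangle$ is the mean of a periodic function on $\Z^n$.

Apply it to $Q=K^2s/2$. On class $c$ we have $Q=h_c+KP$, where $h_c=c(K-c)/2$ is an integer. Let $g_c(\theta)$ be the mean of $e(\theta P)$ over class $c$. Then $\langle e(\theta Q)\rangle=K^{-1}\sum_ce(\theta h_c)g_c(K\theta)$. Summing over the $K$ values of $\theta$ with a given $K\theta$ cancels the factor $K^{-1}$ and retains only the classes with $h_c\equiv h\pmod K$. As $K$ is prime, $h_c$ modulo $K$ determines $c$ up to sign. The classes $c$ and $K-c$ contribute equally, since $\lambda_k\mapsto1-\lambda_k$ exchanges them and preserves $P$. Hence the number of shapes of class $c$ and level $u=r_c+2j$ is
\begin{equation}\label{eq:shell}
n\hat vu^{n/2-1}\sum_{\theta\in\mathbb Q/\Z}g_c(\theta)e(-\theta j)+O(u^{n/4}).
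\end{equation}

Let $\theta=a/b$ be in lowest terms, and put
\[
z_k=\frac1{2b}\sum_{x\bmod2b}e\Big(\frac{ax(x-1)+kx}{2b}\Big),
\qquad\text{so that}\qquad
g_c(\theta)=\sum_{k\bmod2b}z_k^K\,e\Big(-\frac{kc}{2b}\Big).
\]
Parseval's identity gives $\sum_k|z_k|^2=1$. Expanding the square gives $|z_k|^2\le(2b)^{-2}\sum_y|\sum_xe(axy/b)|=1/b$, where $x$ and $y$ run modulo $2b$. Therefore $|g_c(\theta)|\le b^{1-K/2}$.

Now sum (\ref{eq:shell}) over the levels up to $u$. By the midpoint rule, $\theta=0$ contributes $\hat v(u+1)^{n/2}+O(u^{n/2-2})$. For $b\ge2$, sums of $e(-\theta j)$ over intervals are at most $1/|\sin\pi\theta|\le b/2$ in absolute value. The error terms total $O(u^{n/4+1})=o(u^{n/2-1})$. Summation by parts yields
\[
\big|\hat A_c(u)-\hat v(u+1)^{n/2}\big|\le\frac n2\hat vu^{n/2-1}\Big(\sum_{b\ge2}b^{3-K/2}+o(1)\Big).
\]
The last series is at most $2^{4-K/2}$, which is less than $1/(2K)$ for $K\ge19$.
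\end{IEEEproof}

\begin{theorem}\label{th:local}
Let $L=1$, and let $d_{\rm loc}$ be the side distortion of the greedy assignment after local adjustment.
\begin{enumerate}
\item[(a)] For $K=4$ and $N=17$, we have $d_{\rm loc}>d^*$ for every $p$.
\item[(b)] For every prime $K\ge19$ and every $p$, we have $d_{\rm loc}/d^*-1=\Theta(N^{-4/n})$ on a set of indices $N$ of positive lower density.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) The greedy assignment is as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Site & Points $j/17$ & Lowest levels (multiplicities) & Last used & First unused\\ \hline
$0$ & $-2\le j\le2$ & $0$ (1), $2$ (12) & $2$ & $2$\\
$1/4$ & $3\le j\le6$ & $3/4$ (4), $11/4$ (12) & $3/4$ & $11/4$\\
$1/2$ & $7\le j\le10$ & $1$ (6) & $1$ & $1$\\
$3/4$ & $11\le j\le14$ & $3/4$ (4), $11/4$ (12) & $3/4$ & $11/4$\\ \hline
\end{tabular}
\end{center}
The first unused level of each site exceeds the last used level of both its neighbors. Every move thus increases the spread term, and none can decrease the distance term. So no move is made.

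Now transfer $2/17$ from site $0$ to site $1/4$ and, at the same time, $6/17$ from site $1/4$ to site $1/2$. A shape of level $2$ is replaced by one of level $1$, so the total spread per period falls by $1/4$. The squared distances rise by $1/272+3/272=1/68$. Since $\zeta\le9$ and $9/68<1/4$, the distortion decreases.

(b) The upper bound follows from Theorem~\ref{th:rate}(a). For the lower bound put $a=(K-1)/2$, so that $r_a=r_{a+1}$. Consider the integers
\[
N=K\hat v(u+x)^{n/2},\qquad u\in r_a+2\Z\ \text{large},\qquad 1-\frac4K\le x\le1-\frac3K .
\]
They have positive lower density, and $N_c=\hat v(u+x)^{n/2}+O(1)$ for every class.

\emph{All shapes of level $u$ belong to $U_0$.} Let $\delta_c\in[0,2)$ be congruent to $r_a-r_c$ modulo $2$. For $c=a-j$ and $c=a+1+j$ we have $r_a-r_c=j(j+1)/K$. Let $J$ be the largest integer with $J(J+1)<2K$, so that $5\le J<a$. Then
\[
\sum_c\delta_c\ge\frac{2J(J+1)(J+2)}{3K}\ge\frac{4J}3>6 .
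\]
By Lemma~\ref{le:shell}, for large $u$,
\[
\sum_c\hat A_c(u)\le\sum_c\hat v\Big(u+1-\delta_c+\frac1{2K}\Big)^{n/2}\le K\hat v\Big(u+1-\frac5K\Big)^{n/2}<N .
\]
Thus $T>u/K$. Since spreads are multiples of $K^{-2}$, we have $T-u/K\ge K^{-2}$.

\emph{The greedy assignment leaves many of them unused.} Lemma~\ref{le:shell} gives $\hat A_a(u-2)<N_a$ and $\hat A_a(u)-N_a=\Omega(u^{n/2-1})$. So $\Omega(u^{n/2-1})$ shapes of class $a$ and level $u$ are unused. Moreover, no class $c$ uses a level $u'\ge u+2-2/K$, because
\[
\hat A_c(u'-2)\ge\hat v\Big(u+1-\frac5{2K}\Big)^{n/2}>N_c .
\]

\emph{No move takes a higher level than it releases.} Moves keep the map from points to sites nondecreasing. Suppose that at some stage a point lies at distance $y$ outside the Voronoi cell of its site. By monotonicity, a point between it and that cell, at distance $z\le1/K$ from the cell, pays at least $2\zeta z/K$ more than at its nearest site. Hence
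\[
d_s-d_0\ge\zeta K^{-1}\min(y,1/K)^2-O(1/N).
\]
On the other hand, $d_s-d_0\le d_g-d_0=O(N^{-2/n})$ by (\ref{eq:greedy}). So $y=o(1)$, uniformly over all stages, and a move saves at most $o(1)$ in the distance cost of the point moved. Taking a higher level costs at least $K^{-2}$. For large $N$, such a move is never made.

\emph{The unused shapes stay unused.} It follows that no level $u'\ge u+2-2/K$ is ever used. The levels of the classes $a-1$ and $a+2$ lie in $u-2/K+2\Z$, so these classes only use levels below $u$. A move that takes a shape of level $u$ in one of the classes $a$, $a+1$ must therefore come from the other one, and must release a shape of level exactly $u$. The number of unused shapes of level $u$ in these two classes never decreases.

By (\ref{eq:excess}), $d_{\rm loc}-d_0=\Omega(u^{n/2-1}/N)=\Omega(N^{-2/n})$. By Lemma~\ref{le:close}, $d^*-d_0=O(N^{-4/n})$. Subtracting and dividing by $d^*=\Theta(N^{2/n})$ proves (b).
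\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}

At high resolution and with averaging side decoders, optimal MDLVQ index assignment is governed by $K^L$ weights on the $K$-fraction sublattice. For fixed $K$ and $\Lambda_s$, the exact optimum can be listed in linear time for similar lattices, and built implicitly in sublinear time for rational data. The greedy assignment approaches it at a polynomial rate, and moving one point at a time does not in general close the gap. We have not determined the best exponent of this rate for $(K,L)=(3,1)$, $(4,1)$, $(5,1)$ and $(3,2)$, where our upper bound rests on lattice point estimates in dimensions two to four.

\end{document}
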